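# Input smoothness decides how far hard labels mislead rotation invariant algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic regression with hard labels, the learner receives one sampled bit for each of $n$ inputs in $\mathbb R^d$. Ghosh, Yu, Warmuth and Bartlett (2026) give an $\Omega(\frac{d-1}{n})$ lower bound on the excess risk of rotation invariant algorithms, even for sparse targets. They require standard Gaussian inputs and, for neural networks, a rotationally symmetric initialization. We prove a lower bound that needs neither assumption and depends on how much one random vector reveals about a small rotation. For i.i.d. features with four moments, the $\Omega(d/n)$ bound holds **if and only if** the features have finite Fisher information. Under a regularity condition, the optimal excess risk on single-feature targets is, up to constants, the solution of $v=d/(nF_v)$, where $F_v$ is the Fisher information after Gaussian smoothing of variance $v$. This rate is $(d/n)^2$ on the solid cube, and every exponent in $[1,\infty)$ occurs. We also obtain lower bounds for arbitrary inputs perturbed by Gaussian noise, for symmetric convex bodies, and for networks initialized with i.i.d. uniform weights.

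## 1 Introduction

Suppose that we want to predict a label whose distribution is
$$\mathbb P(y=1\mid x)=\sigma(x^\top w^\star),\qquad \sigma(t)=1/(1+e^{-t}),\tag{1}$$
and that $w^\star\in\mathbb R^d$ has $s\ll d$ nonzero entries. Methods that use the coordinate system can reach excess risk of order $s\log d/n$. Many common methods, such as gradient descent on a fully connected network, behave identically in every orthonormal basis. This is known to be costly in the underconstrained case (Ng, 2004; Warmuth et al., 2021). Warmuth et al. (2025) showed that a cost remains for $n\ge d$ in noisy linear regression. The main theorem of Ghosh et al. (2026, Theorem 3.4) treats model (1), and they deduce from it that every rotation invariant algorithm has expected excess risk $\Omega(\frac{d-1}{n})$.

Both overconstrained results rely on a rotationally symmetric input distribution. The inputs then carry no information about the basis, so the target can be replaced by a uniformly random direction. Without symmetry, an invariant algorithm can estimate the basis from the inputs. The same difficulty arises for a network with i.i.d. uniform initial weights, because those weights also reveal the basis.

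We extend the lower bound to these situations and show that the extension is sharp for independent features. For $n\ge d$, Theorem 3.1 gives the following bounds.

| Inputs | Initial first layer | Lower bound | Attained on single-feature targets |
|---|---|---|---|
| Standard Gaussian (Ghosh et al.) | symmetric | $d/n$ | yes |
| i.i.d., finite Fisher information | symmetric | $d/n$ | yes |
| Uniform on the cube | symmetric | $(d/n)^2$ | yes |
| i.i.d. Gamma of shape $\gamma<2$ | symmetric | $(d/n)^{2/\gamma}$ | yes |
| Any distribution plus Gaussian noise | symmetric | $d/n$ | by the Gaussian |
| Any isotropic symmetric convex body | symmetric | $(d/(n\log d))^2$ | by the cube, up to $\log^2 d$ |
| i.i.d., finite Fisher information | $m$ rows, i.i.d. uniform | $\min\{d/n,(d/m)^2\}$ | not addressed |

A Cramér–Rao argument cannot give all of these. For the cube, the Fisher information is infinite, and so is the relative entropy between slightly rotated copies. Our proof rotates all coordinate planes at once and runs the algorithm on order $d$ targets that share the same inputs. An accurate algorithm would then determine order $d^2$ linear functionals of the rotation, which takes more information than the data contain. The matching algorithms refine a rough direction by Newton steps on a sequence of smoothed scores.

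**Notation:** $\|\cdot\|$ is the Euclidean norm, $e_j$ is a standard basis vector, and $\mathbf I$ is the identity. We write $I(\cdot\,;\cdot)$ for mutual information, $h$ for differential entropy and $\mathrm{kl}$ for Bernoulli relative entropy. The variables $G\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,\mathbf I)$ are independent of everything else. Positive constants $c,C$ may change between lines and never depend on $n,d,m,s$.

## 2 Preliminaries

*Data model:* Let $d\ge2$. The training inputs $x_1,\dots,x_n$ and the test input $x_{\rm te}$ are i.i.d. from a law $P$ with $\mathbb E xx^\top\preceq\mathbf I$. Labels $y_i\in\{\pm1\}$ follow (1), with $\|w^\star\|=1$.

*Algorithms:* An algorithm receives the labeled sample, the test input and $m\ge0$ auxiliary vectors $a_1,\dots,a_m$. These are i.i.d. from a law $Q$ on $\mathbb R^d$ and independent of the data. It may randomize, and it returns a probability $\hat p$. The prediction need not come from a linear score.

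**Definition 2.1.** The algorithm is *rotation invariant* if the distribution of $\hat p$ is unchanged when one orthogonal matrix is applied to all $x_i$, all $a_l$ and $x_{\rm te}$.

The case $m=0$ contains the class studied by Ghosh et al. For a network with a fully connected first layer of width $m$, let $a_l$ be the initial rows of that layer. Rotating the inputs and these rows rotates the rows at every later step of (stochastic) gradient descent and preserves all pre-activations. Training therefore satisfies Definition 2.1 for every $Q$.

*Excess risk:* The expected logistic loss minus the Bayes risk is
$$\mathcal R(w^\star)=\mathbb E\,\mathrm{kl}\big(\sigma(x_{\rm te}^\top w^\star)\,\|\,\hat p\big).$$
We use the standard inequalities
$$\mathrm{kl}(p\|q)\ge2(p-q)^2,\qquad \mathrm{kl}(\sigma(t)\|\sigma(t'))\le (t-t')^2/8.\tag{2}$$
In particular, a weight vector $\hat w$ has $\mathcal R(w^\star)\le\frac18\mathbb E\|\hat w-w^\star\|^2$.

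*Spread distributions:* A random vector $\zeta$ is *$\kappa$-spread*, for $0<\kappa\le\frac12$, if
$$\mathbb P(\operatorname{dist}(\zeta,E)\ge\kappa)\ge\kappa$$
for every linear subspace $E$ of dimension at most $\max\{1,\kappa d\}$. This excludes distributions that are essentially low-dimensional. The property persists when $\kappa$ is decreased.

**Proposition 2.2.**

1. If $\mathbb Exx^\top=\mathbf I$ and $\mathbb E\|x\|^4\le Bd^2$, then $x/\sqrt d$ is $\frac1{16B}$-spread.
2. If $x=\xi+\tau g$ with $0<\tau\le1$, then $x/\sqrt d$ is $\frac{\tau}{48}$-spread, whatever the law of $\xi$.
3. A uniformly random signed permutation of a unit vector is $\frac1{16}$-spread. So is a uniformly random permutation of a unit vector with at most $d/2$ nonzero entries.

*Independent features:* The notation $P=\mu^{\otimes d}$ always means that $X\sim\mu$ has mean zero, variance one and a finite fourth moment. Constants may then depend on $\mu$. Let $p_v$ be the density of $X+\sqrt vG$, and put
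$$F_v=\int (p_v')^2/p_v .$$
This function is continuous and nonincreasing, with $\frac1{1+v}\le F_v\le\frac1v$. Its limit $F_0\in[1,\infty]$ is the Fisher information of $\mu$.

Call $\mu$ *regular* if, for some $L,\beta>0$,
$$tF_t\le L\,(t/v)^\beta\,vF_v\qquad(0<t\le v\le1).\tag{3}$$
For regular $\mu$ and $n\ge d$, define
$$v_*=\max\{v\in(0,1]:\ vF_v\le d/n\}.$$

**Proposition 2.3.** The following laws are regular.

1. Any $\mu$ with $F_0<\infty$. Here $v_*\asymp d/n$.
2. The uniform law on $[-\sqrt3,\sqrt3]$. Here $v_*\asymp(d/n)^2$.
3. The standardized Gamma law of shape $\gamma\in(0,2)$. Here $v_*\asymp(d/n)^{2/\gamma}$.

Both propositions are proved in Appendix A.

## 3 Lower Bound without Rotational Symmetry

### 3.1 Reduction to a small random rotation

Let $A_v$ be an antisymmetric $d\times d$ matrix whose entries above the diagonal are i.i.d. $\mathcal N(0,v/d)$. The rotation $e^{A_v}$ moves a unit vector by about $\sqrt v$. For $x\sim P$ independent of the matrix, define
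$$\Delta_P(v)=\sup_{0<t\le v}\frac1d\,I\big(A_t;\,e^{A_t}x\big)\in[0,\infty].$$
This quantity is unchanged by rescaling $x$, and it vanishes for rotationally symmetric $P$.

**Theorem 3.1.** Suppose that $x/\sqrt d$ is $\kappa$-spread under $P$, and let $\pi$ be a $\kappa$-spread distribution on unit vectors. For every $Q$, all $n,m\ge0$ and every $v\in(0,1]$, each rotation invariant algorithm satisfies
$$\mathbb E_{w^\star\sim\pi}\,\mathcal R(w^\star)\ \ge\ c\,v\,e^{-C\Lambda(v)},\qquad \Lambda(v)=\frac{n+d}{d}\big(v+\Delta_P(v)\big)+\frac md\,\Delta_Q(v).$$
The constants $c,C$ depend only on $\kappa$.

The excess risk is thus at least of order $v$ whenever $\Lambda(v)$ is bounded. The proof, given in Appendix B, has four steps.

1. Draw $k\asymp d$ targets and $k$ test inputs. Label the training inputs once for each target. Then apply a common rotation $e^A$ to the inputs and auxiliary vectors. By invariance, this does not change the risk.
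2. Show that the rotated vectors and all the labels contain at most $d^2\Lambda(v)$ nats about $A$.
3. Observe that, to first order, each of the $k^2$ true test scores is a known number plus a linear functional of $A$. By a Gram–Schmidt argument, a constant fraction of these functionals are far from the span of their predecessors.
4. Use a change of measure to show that $d^2\Lambda(v)$ nats do not suffice to predict that many functionals accurately.

### 3.2 Information revealed by one input

**Lemma 3.2.** Let $0<v\le1$.

1. If $P=\mu^{\otimes d}$, then $\Delta_P(v)\le\frac32\int_0^vF_t\,dt$.
2. If $x=\xi+\tau g$, then $\Delta_P(v)\le v/(2\tau^2)$.
3. Let $P$ be uniform on a convex body $K=-K$ and have identity covariance. Then $\Delta_P(v)\le4M_K\sqrt v$, where $\|\cdot\|_K$ is the norm with unit ball $K$ and $M_K^2=\max\{1,\mathbb E\|g\|_K^2\}$.

**Corollary 3.3.** Let $n\ge d$ and consider any rotation invariant algorithm. Except in part 2, assume that $m=0$ or that $Q$ is rotationally symmetric.

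1. Let $P=\mu^{\otimes d}$ with $\mu$ regular. Then $\mathcal R(w^\star)\ge c\,v_*$ for **every** unit $w^\star$ with at most $d/2$ nonzero entries, and for every unit $w^\star$ if $\mu$ is symmetric. In particular, $\mathcal R(w^\star)\ge c\,d/n$ if $F_0<\infty$.
2. If $F_0<\infty$ and $Q$ has i.i.d. centered uniform coordinates, then $\mathcal R(w^\star)\ge c\min\{d/n,(d/m)^2\}$ for the same targets.
3. If $x=\xi+\tau g$, the average of $\mathcal R$ over the signed permutations of any unit vector is at least $c_\tau\,d/n$. The constant does not depend on the law of $\xi$.
4. For a body $K$ as in Lemma 3.2, the same average is at least $c\,(d/(nM_K))^2$, with $c$ absolute.

Appendix C contains both proofs. Taking $\mu=\mathcal N(0,1)$ in part 1 recovers the expected-risk bound of Ghosh et al., without using any of their lemmas. By part 2, that bound survives uniform initialization at all widths $m\le\sqrt{nd}$.

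For part 4, Bizeul and Klartag (2025) prove that $\mathbb E\|g\|_K\le C\log d$ for every centered convex body with identity covariance. Moments of a Gaussian norm are comparable, so $M_K\le C\log d$. This gives the entry in the table, and their result is used nowhere else.

## 4 Refining a Direction with Unlabeled Inputs

We now show that an invariant algorithm can use the information measured by $\Delta_P$. Let $P=\mu^{\otimes d}$ and consider a single-feature target, say $w^\star=e_1$.

The labels give a first estimate. We have $\mathbb E[yx]=c_\mu e_1$, where $c_\mu=\mathbb E[X\tanh(X/2)]>0$. Normalizing a vector at most doubles its distance from $e_1$. (We normalize zero to a uniformly random unit vector.) Hence the normalized average $u$ of $N$ vectors $y_ix_i$ satisfies
$$\mathbb E\|u-e_1\|^2\le Cd/N,\qquad \mathbb E\|u-e_1\|^4\le C(d/N)^2.\tag{4}$$
This invariant estimator already matches Corollary 3.3 when $F_0<\infty$.

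To improve on it, note that $u^\top x$ is independent of the component of $x$ orthogonal to $u$ when $u=e_1$. For nearby $u$, their dependence reveals the error.

**Lemma 4.1.** Let $v\le1$ satisfy $F_v\le L'F_{2v}$. There is a bounded function $\psi$, determined by $\mu,v,L'$, with the following property. For any unit $u$ with $r=\|u-e_1\|\le\sqrt v$, the vector
$$T=\psi(u^\top x+\sqrt vG)\,(\mathbf I-uu^\top)x$$
satisfies
$$\|\mathbb ET-(u-e_1)\|\le Cr\Big(\frac r{\sqrt v}+\frac1{\sqrt{F_v}}\Big),\qquad \mathbb E\|T\|^2\le\frac{Cd}{F_v}.$$
Here $C$ depends only on $L'$ and $\mathbb EX^4$.

The proof is in Appendix D. Subtracting from $u$ an average of $N$ copies of $T$ removes most of the error and adds variance of order $d/(NF_v)$. This update commutes with rotations.

## 5 Upper Bound on the Excess Risk

**Theorem 5.1.** Let $P=\mu^{\otimes d}$ with $F_0=\infty$, and let $n\ge d$. Each bound below is achieved by a rotation invariant algorithm with $m=0$ that may depend on $\mu$, and on $\varepsilon$ or $s$.

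1. For every $\varepsilon>0$, $\ \max_j\mathcal R(e_j)\le\varepsilon\,d/n$ whenever $n\ge C_\varepsilon d$.
2. If $\mu$ is regular, then $\max_j\mathcal R(e_j)\le Cv_*$.
3. If $\mu$ is regular and symmetric, then $\mathcal R(w^\star)\le C\big(v_*+\frac{s\log n}{n}\big)$ for every $s$-sparse unit $w^\star$.

The proof is in Appendix E. Part 1 applies Lemma 4.1 once. Part 2 applies it at geometrically decreasing values of $v$. Part 3 finds all coordinate axes roughly, refines each of them, and fits a sparse model in the estimated basis.

Combining Corollary 3.3, inequality (4) and Theorem 5.1 gives the following characterization.

**Corollary 5.2.** Let $P=\mu^{\otimes d}$ and $m=0$.

1. There is a $c>0$ such that $\mathcal R(w^\star)\ge c\,d/n$ for all rotation invariant algorithms, all $n\ge d\ge2$ and all $\lfloor d/2\rfloor$-sparse unit targets if and only if $F_0<\infty$.
2. If $\mu$ is regular, the infimum of $\mathcal R(e_j)$ over rotation invariant algorithms is of order $v_*$, for all $n\ge d\ge2$.

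**Rate separation:** For sub-Gaussian features, $\ell_1$-penalized logistic regression has excess risk $O(s\log d/n)$ with high probability (Negahban et al., 2012). If $F_0<\infty$, our lower bound exceeds this rate by a factor of order $d/(s\log d)$ at every sample size. On the cube the separation is temporary. It holds while $n\ll d^2/(s\log d)$, but for $n\ge d^2/s$ an invariant algorithm reaches $O(s\log n/n)$.

## 6 Related works

*Lower bounds from invariance:* Turning an algorithm's symmetry into an unknown rotation of the problem goes back at least to Ng (2004). The idea was developed by Warmuth et al. (2021) and Li et al. (2021). The closest results are those of Warmuth et al. (2025) and Ghosh et al. (2026), which assume rotationally symmetric inputs.

*Logistic regression with a fixed input law:* Barnes and Özgür (2019), Hsu and Mazumdar (2024) and Chen and Mazumdar (2026) prove minimax lower bounds. Barbier et al. (2019) compute limiting Bayes errors. These works vary the target while the input law stays fixed. Transferring such bounds to one sparse target uses symmetry of that law, and Theorem 5.1 shows that the transfer can fail otherwise.

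*Estimating a rotation:* Wahl (2020, 2021) proves van Trees inequalities on the orthogonal group. Auddy and Yuan (2023) study minimax rates for independent component analysis. Our bound concerns arbitrary predictors and allows infinite Fisher information. Bounding mutual information by Fisher information through a log-Sobolev inequality follows Aras et al. (2019), and our change of measure is a form of Fano's method.

*Irregular densities:* Fast rates caused by singularities of a density are classical in fixed dimension (Ibragimov and Has'minskii, 1981). Smoothed scores and smoothed Fisher information come from location estimation (Stone, 1975; Gupta et al., 2022). The update in Section 4 has the form of the one-unit rule of Hyvärinen and Oja (1997). We also use the voting device of Nemirovski and Yudin (1983) and the Fourier metric of Gabetta et al. (1995).

## 7 Conclusion

The cost of rotation invariance on sparse logistic targets does not require symmetric inputs or a symmetric initialization. For i.i.d. features it is of order $d/n$ exactly when the Fisher information is finite, and for regular features it is determined by $v=d/(nF_v)$.

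Our bounds are in expectation, and we have not optimized constants. The matching algorithms know $\mu$, and the search for the axes in Theorem 5.1(3) is not claimed to be efficient. Exact rates without condition (3) remain open, as does the need for the logarithm for convex bodies.

## A Proofs of the Propositions

**Proof of Proposition 2.2.** The relevant subspaces have $\dim E\le d/2$.

*Part 1.* The variable $Z=\operatorname{dist}(x,E)^2$ has $\mathbb EZ\ge d/2$ and $\mathbb EZ^2\le Bd^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge d/4)\ge1/(16B)$.

*Part 2.* Condition on $\xi$. By Anderson's inequality, $\operatorname{dist}(x,E)$ stochastically dominates $\tau\operatorname{dist}(g,E)$. Apply part 1 to $g$ with $B=3$.

*Part 3.* For signed permutations, apply part 1 to $\sqrt d\,w$ with $B=1$. This also covers permutations when $d=2$.

For permutations with $d\ge3$, the matrix $\mathbb Eww^\top$ acts on $\mathbf 1^\perp$ as the scalar
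$$\frac{1-(w^\top\mathbf 1)^2/d}{d-1}\ge\frac1{2(d-1)}.$$
Since $\dim E\le(d-1)/2$, the space $E^\perp\cap\mathbf 1^\perp$ has dimension at least $(d-1)/2$. Thus $\operatorname{dist}(w,E)^2\in[0,1]$ has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. ∎

**Proof of Proposition 2.3.** Part 1 follows from $\frac12\le F_v\le F_0$. For the other parts it suffices to show $vF_v\asymp v^{\gamma/2}$ on $(0,1]$, where $\gamma=1$ for the uniform law.

Let $f$ be the square root of the density and put $f_\pm=f(y\pm\sqrt vG)$. Then
$$p_v'(y)=\frac{\mathbb E[G(f_+-f_-)(f_++f_-)]}{2\sqrt v},\qquad \mathbb E(f_++f_-)^2\le4p_v(y).$$
By Cauchy–Schwarz,
$$vF_v\le\mathbb E\big[G^2\|f(\cdot+2\sqrt vG)-f\|_{L^2}^2\big].$$
In both examples $\|f(\cdot+t)-f\|_{L^2}^2\le C|t|^\gamma$. For the uniform law this is immediate. For the Gamma law and $|t|\le1$, points within $2|t|$ of the endpoint contribute $O(|t|^\gamma)$. The remaining points contribute at most $Ct^2(1+\int_{|t|}^1z^{\gamma-3}dz)=O(|t|^\gamma)$. For $|t|>1$ the bound is trivial. Hence $vF_v\le Cv^{\gamma/2}$.

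For the converse, let $x_0$ be the left endpoint of the support. We have $\mu[x_0,x_0+t]\le Ct^\gamma$ for all $t$, with a matching lower bound for $t\le1$. Thus $p_v(x_0)\ge cv^{(\gamma-1)/2}$ and $\int_{-\infty}^{x_0}p_v\le Cv^{\gamma/2}$. Cauchy–Schwarz on $(-\infty,x_0]$ gives
$$F_v\ge p_v(x_0)^2\Big/\int_{-\infty}^{x_0}p_v\ \ge\ cv^{\gamma/2-1}.\qquad∎$$

## B Proof of Theorem 3.1

We may assume $\Lambda=\Lambda(v)<\infty$. Set
$$k=\max\{1,\lfloor\kappa d/2\rfloor\},\quad \lambda=\frac4{\kappa^2}\Big(1+\frac{16\Lambda}{\kappa^2}\Big),\quad \epsilon=\kappa^2e^{-\lambda},\quad \nu=\frac{\kappa^2\epsilon^2v}{8}.$$
Then $\kappa d/4\le k\le d$, $\ 2k-1\le\max\{1,\kappa d\}$ and $\nu\le v$.

Let $A=A_\nu$ and $R=e^A$. For a fixed unit $w$,
$$\mathbb E\|Aw\|^2=(d-1)\frac\nu d,\qquad \mathbb E\|A^2w\|^2=(d-1)(2d-1)\frac{\nu^2}{d^2}.$$
The matrix $A$ is normal with imaginary spectrum, so $\|(R-\mathbf I)w\|\le\|Aw\|$ and $\|(R-\mathbf I-A)w\|\le\frac12\|A^2w\|$. Therefore
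$$\mathbb E\|(R-\mathbf I)w\|^2\le\nu,\qquad \mathbb E\|(R-\mathbf I-A)w\|^2\le\nu^2/2.\tag{5}$$

**Step 1: the experiment.** Independently of $A$ and of each other, draw targets $w_1,\dots,w_k\sim\pi$, training inputs $x_1,\dots,x_n\sim P$, test inputs $\tilde x_1,\dots,\tilde x_k\sim P$ and the auxiliary vectors. For each $l$ and $j$, draw a conditionally independent label $y_{lj}$ with parameter $\sigma(x_l^\top w_j)$.

The observation $O$ consists of the targets, all labels, independent random seeds, and the rotated vectors $Rx_l$, $Ra_l$ and $z_i=R\tilde x_i$.

Run the algorithm on the rotated training and auxiliary vectors, the $j$th set of labels and the test input $z_i$. Its output $\hat p_{ij}$ is a function of $O$. By rotation invariance,
$$\mathbb E\,\mathrm{kl}\big(\sigma(\tilde x_i^\top w_j)\,\|\,\hat p_{ij}\big)=\mathbb E_\pi\mathcal R\qquad\text{for all }i,j.\tag{6}$$

**Step 2: information about $A$.** The targets and seeds are independent of $A$ and of the rotated vectors. The rotated vectors are conditionally independent given $A$, so together they carry at most $(n+k)d\,\Delta_P(v)+md\,\Delta_Q(v)$ nats.

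The additional information in the labels is at most their expected relative entropy from any distribution determined by the rest of $O$. Choose independent labels with parameters $\sigma((Rx_l)^\top w_j)$. By (2) and (5), and because $R^\top$ has the law of $R$, each label contributes at most
$$\tfrac18\mathbb E\big(x_l^\top(\mathbf I-R^\top)w_j\big)^2\le\nu/8.$$
There are $nk\le nd$ labels, so
$$I(A;O)\le d^2\Lambda.\tag{7}$$

**Step 3: linear functionals of $A$.** The true score is
$$\tilde x_i^\top w_j=z_i^\top Rw_j=z_i^\top w_j+L_{ij}+E_{ij},$$
where
$$L_{ij}=z_i^\top Aw_j,\qquad E_{ij}=\tilde x_i^\top R^\top(R-\mathbf I-A)w_j.$$
By (5), $\mathbb EE_{ij}^2\le\nu^2/2$.

Let $w_j^\circ$ be the component of $w_j$ orthogonal to $w_1,\dots,w_{j-1}$. Let $z_i^\circ$ be the component of $z_i$ orthogonal to $z_1,\dots,z_{i-1}$ and to all $k$ targets. The event
$$\mathcal G_{ij}=\{\|z_i^\circ\|\ge\kappa\sqrt d,\ \|w_j^\circ\|\ge\kappa\}$$
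is determined by $O$. Apply the spread condition to $\tilde x_i$, conditionally on $A$, the targets and the earlier test inputs. Then apply it to $w_j$, conditionally on the earlier targets. This gives $\mathbb P(\mathcal G_{ij})\ge\kappa^2$.

Let $\mathbb P_0$ be the product of the marginal laws of $A$ and $O$. Under $\mathbb P_0$ and given $O$, the $L_{ij}$ are jointly Gaussian. Put $L_{ij}^\circ=(z_i^\circ)^\top Aw_j^\circ$. For fixed vectors,
$$\mathbb E[(z^\top Aw)(z'^\top Aw')]=\frac\nu d\big[(z^\top z')(w^\top w')-(z^\top w')(w^\top z')\big].$$
Since $z_i^\circ$ is orthogonal to every target,
$$\operatorname{Cov}(L^\circ_{ij},L_{i'j'})=\frac\nu d\,\langle z_i^\circ,z_{i'}\rangle\,\langle w_j^\circ,w_{j'}\rangle.$$
This vanishes when $(i',j')$ precedes $(i,j)$ lexicographically. At $(i',j')=(i,j)$ it equals
$$\frac\nu d\|z_i^\circ\|^2\|w_j^\circ\|^2=\operatorname{Var}L_{ij}^\circ.$$
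By Cauchy–Schwarz, the conditional variance of $L_{ij}$ given its predecessors is at least this number. On $\mathcal G_{ij}$ it is therefore at least $\kappa^4\nu$.

**Step 4: change of measure.** Put $t_0=2/\kappa$, and let $s_{ij}$ be $\sigma^{-1}(\hat p_{ij})$ clipped to $[-t_0,t_0]$. Let $\chi_{ij}$ be the indicator of
$$\mathcal G_{ij}\cap\big\{|z_i^\top w_j+L_{ij}-s_{ij}|\le\epsilon\sqrt\nu\big\}.$$
Under $\mathbb P_0$, given $O$ and the preceding functionals, Step 3 bounds the probability that $\chi_{ij}=1$ by $\epsilon/\kappa^2=e^{-\lambda}$. Hence
$$\mathbb E_0\exp\Big(\lambda\sum_{i,j}\chi_{ij}\Big)\le2^{k^2}.$$
The Donsker–Varadhan inequality states that $\mathbb EZ\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^Z$. Here the relative entropy equals $I(A;O)$, so (7) gives
$$\frac1{k^2}\sum_{i,j}\mathbb P(\chi_{ij}=1)\le\frac{d^2\Lambda+k^2}{\lambda k^2}\le\frac{\kappa^2}4.$$

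Fix a pair with $\mathbb P(\chi_{ij}=1)\le\kappa^2/4$. By Chebyshev's inequality,
$$\mathbb P(|\tilde x_i^\top w_j|>t_0)\le\frac{\kappa^2}4,\qquad \mathbb P\big(|E_{ij}|>\tfrac12\epsilon\sqrt\nu\big)\le\frac{2\nu}{\epsilon^2}\le\frac{\kappa^2}4.$$
Remove these three events from $\mathcal G_{ij}$. What remains has probability at least $\kappa^2/4$. On it, the true score lies in $[-t_0,t_0]$ and differs from $s_{ij}$ by at least $\frac12\epsilon\sqrt\nu$. Clipping can only reduce the error there, so
$$|\sigma(\tilde x_i^\top w_j)-\hat p_{ij}|\ge\tfrac12\sigma'(t_0)\,\epsilon\sqrt\nu.$$
By (2) and (6),
$$\mathbb E_\pi\mathcal R\ge\frac{\kappa^2}8\,\sigma'(t_0)^2\epsilon^2\nu=c(\kappa)\,v\,e^{-256\Lambda/\kappa^4}.\qquad∎$$

## C Proofs of Lemma 3.2 and Corollary 3.3

The bounds in the lemma increase with $v$, so it suffices to bound $I(A;Rx)/d$ for $A=A_v$ and $R=e^A$.

**A bound for smooth densities.** Let $Z$ have a positive smooth density $p$, and put $\rho=\nabla\log p(Z)$. We claim that
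$$I(A;RZ)\le\frac v{2d}\sum_{i<j}\mathbb E(\rho_iZ_j-\rho_jZ_i)^2.\tag{8}$$

Given $A$, the vector $RZ$ has density $f(A,z)=p(e^{-A}z)$. The Gaussian log-Sobolev inequality (Gross, 1975), in the entries of $A$ above the diagonal, gives
$$\mathbb E_A\Big[f\log\frac f{\mathbb E_Af}\Big]\le\frac v{2d}\,\mathbb E_A\big[f\,\|\nabla_A\log f\|^2\big].$$
The left side integrates over $z$ to $I(A;RZ)$.

The derivative of $e^{-A}$ in an antisymmetric direction $B$ is $-\tilde Be^{-A}$, where $\tilde B=\int_0^1e^{-tA}Be^{tA}dt$. The matrix $\tilde B$ is antisymmetric, and its Frobenius norm is at most that of $B$. At $z=RZ$, the corresponding derivative of $\log f$ is
$$-\sum_{i<j}\tilde B_{ij}(\rho_iZ_j-\rho_jZ_i).$$
Cauchy–Schwarz now proves (8).

**Part 1.** Assume that the integral is finite. By the integrated de Bruijn identity (Barron, 1986), $x$ has finite entropy, and $Z=x+\sqrt vg$ satisfies
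$$h(Z)-h(x)=\frac d2\int_0^vF_t\,dt.$$
The vector $Rx+\sqrt vg$ has the law of $RZ$, and adding independent noise does not decrease entropy. Thus
$$I(A;Rx)=h(Rx)-h(x)\le h(RZ)-h(x)=I(A;RZ)+h(Z)-h(x).$$
By independence of the coordinates, each summand in (8) equals $2(1+v)F_v-2\le4F_v$. So $I(A;RZ)\le d\,vF_v\le d\int_0^vF_t\,dt$, which proves part 1.

**Part 2.** The score of $x$ is $\rho=-\mathbb E[g\mid x]/\tau$. Therefore
$$\rho_ix_j-\rho_jx_i=-\mathbb E[g_i\xi_j-g_j\xi_i\mid x]/\tau.$$
By Jensen's inequality, the sum in (8) is at most $d\,\mathbb E\|\xi\|^2/\tau^2\le d^2/\tau^2$.

**Part 3.** Write $x=\|x\|_K\,\vartheta$. The variable $\mathsf E=-d\log\|x\|_K$ is standard exponential and independent of $\vartheta$, and $\mathbb E\|\vartheta\|^2=d+2$.

Decompose $R\vartheta=t\vartheta+\ell\zeta$, where $|t|\le1$, $\ 0\le\ell\le\|A\vartheta\|$, and $\zeta$ is a unit vector orthogonal to $\vartheta$. The law of $A$ is invariant under orthogonal conjugation. So, given $\vartheta$, the vector $\zeta$ is uniform on the unit sphere of $\vartheta^\perp$ and independent of $\ell$. Jensen's inequality, applied to the projection of $g$ onto $\vartheta^\perp$, gives
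$$\mathbb E[\|\zeta\|_K^2\mid\vartheta]\le M_K^2/(d-1).$$
Thus $b=\ell\|\zeta\|_K$ is independent of $\mathsf E$ and satisfies
$$\mathbb Eb^2\le2vM_K^2,\qquad \|Rx\|_K^d\le e^{db-\mathsf E}.$$

For $\lambda>0$, the function $\max\{1,\|z\|_K^d\}^{-(1+\lambda)}$ has integral $|K|(1+1/\lambda)$. Bound $h(Rx)$ by the cross entropy with the corresponding density. Since $h(x)=\log|K|$ and $\mathbb E(t-\mathsf E)_+\le\min\{t,t^2/2\}$ for $t\ge0$,
$$I(A;Rx)\le\frac1\lambda+(1+\lambda)\,\mathbb E(db-\mathsf E)_+\le\frac1\lambda+d\,\mathbb Eb+\frac{\lambda d^2}2\mathbb Eb^2.$$
Taking $1/\lambda=d\sqrt{\mathbb Eb^2}$ gives $I(A;Rx)\le\frac52d\sqrt{\mathbb Eb^2}\le4dM_K\sqrt v$. ∎

**Proof of Corollary 3.3.** Proposition 2.2 supplies all the spread conditions.

In parts 1 and 2, both $P$ and $Q$ are invariant under coordinate permutations. They are also invariant under sign changes when $\mu$ is symmetric. These maps are orthogonal, so $\mathcal R$ is constant on the corresponding orbit of $w^\star$. Let $\pi$ be uniform on that orbit.

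For part 1, condition (3) gives $\int_0^vF_t\,dt\le(L/\beta)\,vF_v$. Also $v\le2vF_v$. Hence $\Lambda(v_*)\le C$.

For part 2, we have $\Delta_P(v)\le Cv$, and $\Delta_Q(v)\le C\sqrt v$ by Appendix A and scale invariance. Take $v=\min\{d/n,(d/m)^2\}$.

For parts 3 and 4, take $v=\tau^2d/n$ and $v=(d/(nM_K))^2$, respectively. In every case $\Lambda(v)$ is bounded, and Theorem 3.1 applies. ∎

## D Proof of Lemma 4.1

Write $F=F_v\ge\frac12$. Let $Y=X+\sqrt vG$ and $Y_2=Y+\sqrt vG'$, with $G'$ an independent standard normal. Put $p=p_{2v}$ and $\rho=-p'/p$. The variable $\rho(Y_2)=\mathbb E[G'\mid Y_2]/\sqrt v$ has all moments.

**Construction of $\psi$.** The density $p$ is the convolution of $p_v$ with a Gaussian. Differentiating each factor once gives
$$\frac{p''}{p}(Y_2)=-\frac1{\sqrt v}\,\mathbb E\Big[\frac{p_v'}{p_v}(Y)\,G'\,\Big|\,Y_2\Big],$$
so $\int(p'')^2/p\le F/v$. Integration by parts gives $\int(p')^4/p^3=\frac32\int(p')^2p''/p^2$. By Cauchy–Schwarz,
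$$\mathbb E\rho(Y_2)^4\le\frac{9F}{4v}.$$

Let $\phi$ be $\rho$ clipped to $[-\sqrt{5L'/v},\sqrt{5L'/v}]$. Then
$$D:=\mathbb E[\phi(Y_2)\rho(Y_2)]\ge F_{2v}-\frac v{5L'}\,\mathbb E\rho(Y_2)^4\ge\frac F{2L'}.$$
Define $\psi(y)=\mathbb E\phi(y+\sqrt vG')/D$, so that $\psi'(y)=\mathbb E[G'\phi(y+\sqrt vG')]/(D\sqrt v)$. Differentiating $\mathbb E\phi(Y_2+b)$ at $b=0$ shows that $\mathbb E\psi'(Y)=1$. Since $\mathbb E\phi(Y_2)^2\le F$, we also have
$$\mathbb E\psi(Y)^2\le\frac CF,\quad \mathbb E\psi'(Y)^2\le\frac C{vF},\quad \|\psi\|_\infty\le\frac C{\sqrt vF},\quad \|\psi'\|_\infty\le\frac C{vF}.\tag{9}$$

**Stability under shifts.** Write $u=u_1e_1+u'$ and $x=Xe_1+x'$, with $u',x'\perp e_1$. Then $1-u_1=r^2/2$ and $\|u'\|\le r$. Let $q_b$ be the density of $u_1X+b+\sqrt vG$, and put
$$H_b=\|\sqrt{q_b}-\sqrt{p_v}\|_{L^2},\qquad \omega_b=(|b|+r)/\sqrt v.$$

A shift by $b$ moves $\sqrt{p_v}$ by at most $\frac12|b|\sqrt F$ in $L^2$. By convexity, the relative entropy of $q_b$ from $p_v(\cdot-b)$ is at most $(1-u_1)^2/(2v)\le r^2F/4$. This also bounds their squared Hellinger distance. Hence $H_b\le\frac12\omega_b\sqrt{vF}$.

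Expand $q_b-p_v=(\sqrt{q_b}-\sqrt{p_v})^2+2\sqrt{p_v}(\sqrt{q_b}-\sqrt{p_v})$ and use (9). This gives
$$\Big|\int\psi'q_b-1\Big|\le C(\omega_b+\omega_b^2),\qquad \int\psi^2q_b\le\frac{C(1+\omega_b^2)}F.\tag{10}$$
The function $\Psi(b)=\int\psi q_b$ has derivative $\int\psi'q_b$. Therefore
$$|\Psi(b)-\Psi(0)-b|\le C|b|(\omega_b+\omega_b^2).\tag{11}$$

**Mean of $T$.** Let $S=\psi(u^\top x+\sqrt vG)$ and $b=u'^\top x'$. Then $\mathbb E[S\mid x']=\Psi(b)$. Every unit linear form in $x'$ has bounded fourth moment. In particular, $\|b\|_{L^4}\le Cr$ and $\|\omega_b\|_{L^4}\le Cr/\sqrt v\le C$.

We have $\mathbb Ex'=0$ and $\mathbb E[bx']=u'$. Testing against unit vectors and applying Hölder's inequality to (11) yields
$$\|\mathbb E[Sx']-u'\|\le Cr^2/\sqrt v.$$
By (10), $|\mathbb E[SX]|\le(\mathbb ES^2)^{1/2}\le C/\sqrt F$.

Let $\Pi=\mathbf I-uu^\top$. Then $\|\Pi e_1\|\le r$ and $\|\Pi u'-(u-e_1)\|\le\frac32r^2$. Since
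$$\mathbb ET=\mathbb E[SX]\,\Pi e_1+\Pi\,\mathbb E[Sx'],$$
the first claim follows.

**Second moment of $T$.** By (9), (10) and $\mathbb E\|x'\|^4\le Cd^2$,
$$\mathbb E\|T\|^2\le2\,\mathbb E[S^2\|x'\|^2]+2r^2\|\psi\|_\infty^2\le\frac CF\,\mathbb E\big[(1+\omega_b^2)\|x'\|^2\big]+\frac C{F^2}\le\frac{Cd}F.\qquad∎$$

## E Proof of Theorem 5.1

In parts 1 and 2 every operation commutes with rotations, so we may take $w^\star=e_1$.

**Part 1.** There are arbitrarily small $v$ with $F_v\le4F_{2v}$. Otherwise $F_{2^{-k}}$ would grow at least like $4^k$, contradicting $F_v\le1/v$. Fix such a $v$.

Compute the estimate $u$ of (4) on half of the sample. Subtract the average of $T$ over the other half, and normalize. On the event $\|u-e_1\|\le\sqrt v$, apply Lemma 4.1. By (4), the complement has probability at most $C(d/(nv))^2$. Altogether,
$$\mathcal R(e_1)\le\frac{Cd}{nF_v}+C\Big(\frac d{nv}\Big)^2,$$
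with $C$ independent of $v$. Since $F_0=\infty$, we can choose $v$ with $C/F_v\le\varepsilon/2$. It remains to take $n/d$ large.

**Part 2.** We use the following vote. Suppose that each of $M$ independent candidates lies within $\ell$ of $e_1$ with probability at least $0.9$. Select the first candidate that is within $2\ell$ of more than half of them, or the first candidate if none qualifies, and normalize it. By Hoeffding's inequality, more than half are within $\ell$ of $e_1$ except with probability $e^{-M/4}$. In that case the result is within $6\ell$ of $e_1$.

*Scales.* Condition (3) lets us apply Lemma 4.1 with $L'=2L$ at every $v\le\frac12$. Choose constants $\eta,\bar v\le\frac12$ so that the constant of that lemma satisfies $C(\eta+F_{\bar v}^{-1/2})\le\frac1{24}$. For a large constant $C_1$, put
$$v_k=4^kC_1v_*,\qquad r_k=\eta\sqrt{v_k}.$$
If $v_0>\bar v$, predicting $\frac12$ proves the claim. Otherwise $v_*F_{v_*}=d/n$, and we let $J$ be the largest index with $v_J\le\bar v$.

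*Refinement.* Suppose that $\|u-e_1\|\le r_J$. For $k=J,\dots,0$, take $8(k+1)$ fresh batches of size
$$N_k=\lceil C_2d/(v_kF_{v_k})\rceil.$$
Each batch gives a candidate $u-\bar T$, where $\bar T$ is the batch average of $T$ at scale $v_k$. Vote with $\ell=r_k/12$. Replace $u$ by the result if the result is within $2r_k$ of $u$.

If $\|u-e_1\|\le r_k$, each candidate has bias at most $r_k/24$. For large $C_2$, its fluctuation is at most $r_k/24$ with probability at least $0.9$. The stage therefore ends with $\|u-e_1\|\le r_k/2$, except with probability $e^{-2(k+1)}$.

If the first failure occurs at stage $k$, the final error is at most $r_k+\sum_{j\le k}2r_j\le5r_k$. Hence the output $\hat u$ satisfies
$$\mathbb E\|\hat u-e_1\|^2\le r_0^2+25\sum_{k\ge0}e^{-2(k+1)}4^kr_0^2\le Cv_*.\tag{12}$$
By (3), $N_k\le Cn(4^kC_1)^{-\beta}$, with $C$ independent of $C_1$. For large $C_1$, the refinement therefore uses at most $n/4$ inputs. It uses no labels.

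*Initialization.* Vote with $\ell=r_J/6$ among $8(J+1)$ batch averages of $yx/c_\mu$. Since $r_J\ge\eta\sqrt{\bar v}/2$, batches of size $Cd\le C'N_J$ suffice. For large $C_1$, they use at most $n/4$ examples. The failure probability is at most $e^{-2(J+1)}\le4^{-J}\le Cv_*$. Together with (12) and (2), this proves part 2.

**Part 3.** The algorithm first applies one Haar-random orthogonal matrix to all inputs, which makes it rotation invariant. We analyze it in the original coordinates.

Condition (3) gives $v_*\ge c(d/n)^{1/\beta}$. We may therefore assume that $n/d$ exceeds a large constant, and also that $v_0\le\bar v$. Put $r=\eta\sqrt{\bar v}/2\le r_J$.

*Finding the axes.* Let $\varphi(t)=\mathbb E\cos(tX)$, the characteristic function of $\mu$. Since $F_0=\infty$, the law $\mu$ is not Gaussian. Hence
$$D=\sup_{t>0}\frac{|\varphi(t)-e^{-t^2/2}|}{t^3}\in(0,\infty).$$
Choose $\theta>0$ at which this ratio is at least $D(1-r^2/4)$. For a unit $u$, telescoping the product of characteristic functions gives
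$$|\mathbb E\cos(\theta u^\top x)-e^{-\theta^2/2}|\le D\theta^3\sum_j|u_j|^3\le D\theta^3\|u\|_\infty.$$
If $u$ is farther than $r$ from every $\pm e_j$, then $\|u\|_\infty<1-r^2/2$. Consequently
$$|\mathbb E\cos(\theta u^\top x)-\varphi(\theta)|\ge D\theta^3r^2/4=:3\delta.$$

Take $\lfloor n/4\rfloor$ inputs. Let $\mathcal G$ be the event that the empirical mean of $\cos(\theta u^\top x)$ is within $\delta$ of its expectation for every unit $u$. By symmetrization and contraction, the expected maximal deviation is at most $C\sqrt{d/n}$. The bounded differences inequality then gives $\mathbb P(\mathcal G^c)\le e^{-cn}\le Cv_*$.

Select an orthonormal basis whose vectors all have empirical mean within $\delta$ of $\varphi(\theta)$, or an arbitrary basis if there is none. On $\mathcal G$ the standard basis qualifies, and every selected vector is within $r$ of some $\pm e_j$. By orthogonality, different vectors correspond to different $j$.

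*Refining the axes.* Run the refinement of part 2 from each selected vector, on one common set of fresh inputs. Because $\mu$ is symmetric, (12) also applies near $-e_j$.

For the analysis, order and sign the outputs so that $\hat u_j$ started near $e_j$. Let $W$ be the matrix with columns $\hat u_j-e_j$ on $\mathcal G$, and let $W=0$ otherwise.

Multiplying all inputs by a diagonal sign matrix $S$ preserves their law and the event $\mathcal G$. Because of the initial Haar rotation, it follows that $W$ and $SWS$ have the same law. Thus $\mathbb EW^\top W$ is diagonal, and (12) gives
$$\mathbb E\|Ww\|^2\le Cv_*\qquad\text{whenever }\|w\|\le1.\tag{13}$$

*Fitting the target.* Let $\mathcal W$ be the set of $s$-sparse vectors with entries in $\frac1n\mathbb Z\cap[-1,1]$. Then $\log|\mathcal W|\le Cs\log n$. The family of weight vectors $\{\sum_jw_j\hat u_j:w\in\mathcal W\}$ does not depend on the order or signs of the $\hat u_j$.

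Apply the progressive mixture rule to this family on the remaining $N\ge n/2$ examples. Its expected logarithmic loss exceeds that of the best member by at most $\log|\mathcal W|/(N+1)$ (Yang, 2000; Catoni, 2004).

Round $w^\star$ toward zero to a vector $w\in\mathcal W$. On $\mathcal G$, inequality (2) bounds the excess risk of the corresponding member by $\frac14\|Ww\|^2+s/(4n^2)$. On $\mathcal G^c$, the zero vector has excess risk at most $\frac18$. Using (13),
$$\mathcal R(w^\star)\le C\Big(v_*+\frac{s\log n}n\Big).\qquad∎$$
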